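# Minimax Sampling Strategies for Quantile-based Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget of $T$ samples is divided sequentially among $k$ systems with unknown distributions, in order to select the one with the largest $p$th quantile. Shin, Broadie and Zeevi grade an algorithm by its relative efficiency: the large deviations rate of its allocation, divided by the optimal rate $\rho^*$. Their guarantees are limits as $T\to\infty$ for a fixed configuration. We give a finite-budget guarantee for arbitrary distributions, together with a matching bound for all algorithms. When the systems are close and $T\rho^*$ is about $s$, the best worst-case efficiency is $(1-\sqrt{\log k/s})_+^2$, up to a remainder that vanishes as $s$ grows and the gaps shrink, uniformly in $k$. Our algorithm estimates no densities. A horizon-free variant is exactly asymptotically optimal and needs polylogarithmic computation per sample.

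*Key words:* quantile, ordinal optimization, minimax efficiency, large deviations theory

## 1. Introduction

Portfolios are often compared by value-at-risk, and service systems by a percentile of the waiting time. When these quantities must be simulated, the decision maker has to decide how many runs each alternative, or *system*, receives. Large deviations theory assigns a rate $\rho(\boldsymbol\alpha)$ to each vector $\boldsymbol\alpha$ of sampling proportions. The best proportions depend on the unknown distributions, so they must be learned while the budget is being spent.

Shin et al. (2022) pose the problem of maximizing the expectation of $\mathscr R_T=\rho(\boldsymbol\alpha_T)/\rho^*$, where $\boldsymbol\alpha_T$ is the realized allocation. Their Theorem 1 gives $\mathsf E(\mathscr R_T)\to1$ for a plug-in algorithm that solves a nested optimization problem in every stage. Their Theorems 2 and 3 treat the cheaper Quantile Divergence (QD) algorithms, whose limiting efficiency can be below one. All three theorems fix the number of systems and their distributions. They do not say what a given budget can achieve, or how the budget must grow with the number of systems.

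This paper answers both questions. Its contributions are as follows.

(i) We propose the Screen–Search–Repair (SSR) algorithm and bound its efficiency at a finite budget (Theorem 1). The distributions may be continuous, discrete or mixed, and need not be smooth.

(ii) We show that the bound is optimal for close systems, including its constant (Theorems 2 and 3). Over configurations with $s\le T\rho^*\le2s$,

$$\sup_\pi\inf_{\mathbf F}\mathsf E(\mathscr R_T^\pi)=\Big(1-\sqrt{\tfrac{\log k}{s}}\Big)_+^2+o(1)\qquad\text{as } s\to\infty,\ ks/T\to0,\tag{1}$$

uniformly in $k$. For large $k$, no positive efficiency can be guaranteed when $s\le\log k$. Efficiency $1/4$ requires $s\approx4\log k$, and efficiency tending to one is attainable exactly when $s/\log k\to\infty$.

(iii) A horizon-free variant has $\mathsf E(\mathscr R_t)\to1$ and spends $O(\log^2t)$ operations per sample (Corollary 1). Exact asymptotic optimality is therefore compatible with fast computation.

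We review related work in §2 and set up the problem in §3. The algorithm and the main theorems are in §4, and the horizon-free variant is in §5. All proofs are in Appendix A.

## 2. Literature Review

**Quantile-based Ordinal Optimization Procedures.** Pasupathy et al. (2010) derive the rate function for quantile selection, and Peng et al. (2021) give Bayesian procedures built on a normal model. The closest work is Shin et al. (2022), whose criterion we adopt. They also propose fast adaptive variants of QD, called AQD, which for $k>2$ are supported by experiments only.

**Mean-based Ordinal Optimization Procedures.** Rate-optimal allocations originate with Glynn and Juneja (2004). Chen and Ryzhov (2023) learn them without repeated optimization, and Chen (2023) does so for unknown light-tailed distributions. These results also concern a fixed configuration. For growing $k$, Hong et al. (2022) show that procedures based on such allocations need a budget of order $k\log k$ to keep the probability of correct selection away from zero. We know of no earlier evaluation of minimax relative efficiency with growing $k$.

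**Error Exponents of Adaptive Procedures.** Relative efficiency grades the allocation that an algorithm produces. It is not the exponent of that algorithm's own error probability. That exponent can be zero for algorithms that converge to the optimal allocation (Wu and Zhou 2018, Li and Wan 2026). In standard models it cannot match the optimal static rate everywhere (Degenne 2023, Goldberger 2026). We make no claim that it does.

**Quantile-based Best-arm Identification.** Szörényi et al. (2015), Zhang and Ong (2021), Agrawal et al. (2021) and Howard and Ramdas (2022) bound sample complexities or error probabilities for quantile criteria. They do not study the criterion in (1).

## 3. Formulation

### 3.1. Model Primitives

Fix $p\in(0,1)$ and $k\ge2$. System $j$ supplies an i.i.d. stream with distribution function $F_j$, and the streams are independent. Write $\mathbf F=(F_1,\dots,F_k)$ and $\xi_j=\inf\{x:F_j(x)\ge p\}$. In the analysis, system 1 has the largest quantile.

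An algorithm $\pi$ chooses the next system from the past observations. It may randomize, and it may depend on $k$, $p$ and $T$. After $t$ samples the counts are $\boldsymbol N_t=(N_{1t},\dots,N_{kt})$, the proportions are $\boldsymbol\alpha_t=\boldsymbol N_t/t$, and the sample quantiles are $\hat\xi_{jt}$.

*Notational conventions.* The probability simplex is $\Delta$. The empirical distribution of the first $c$ observations in use from system $j$ is $\hat F_{j,c}$. We write $d(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$ and set $0\cdot\infty=0$. The positive constants $C,C_1,C_2,\dots$ and $\varepsilon_0$ depend only on $p$, and $C$ may change between occurrences.

### 3.2. Large Deviations Preliminaries

Let $\phi_-(q)=d(p,q)\mathbf I\{q<p\}$ and $\phi_+(q)=d(p,q)\mathbf I\{q>p\}$. For $\boldsymbol y\in\mathbb R_+^k$, define

$$\rho(\boldsymbol y)=\min_{j\ne1}\ \inf_x\big\{y_1\phi_-(F_1(x))+y_j\phi_+(F_j(x-))\big\}.\tag{2}$$

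By monotonicity of the two terms, $x$ can be restricted to $[\xi_j,\xi_1]$. As an infimum of nonnegative linear forms, $\rho$ is nondecreasing, positively homogeneous and superadditive. We count ties as errors and put $\mathrm{FS}_t=\{\hat\xi_{1t}\le\max_{j\ne1}\hat\xi_{jt}\}$.

**Proposition 1 (Rate function).** *If the counts are deterministic and $\boldsymbol\alpha_t\to\boldsymbol\alpha$ with all $\alpha_j>0$, then $-t^{-1}\log\mathsf P(\mathrm{FS}_t)\to\rho(\boldsymbol\alpha)$.*

For continuous distributions, this is Proposition 2 of Shin et al. (2022), and (2) is their rate function. They write it with two-sided divergences. With atoms the one-sided form is needed, because an event such as $\{\hat F_{1,c}(\xi_1)\ge p\}$ has no exponential cost even when $F_1(\xi_1)\neq p$. Our results for distributions with atoms refer to (2).

### 3.3. Problem Formulation

Let $\rho^*=\sup_{\boldsymbol\alpha\in\Delta}\rho(\boldsymbol\alpha)$. Our only assumption on $\mathbf F$ is that $0<\rho^*<\infty$, which conditions (F1)–(F2) of Shin et al. imply. The objective is to maximize the expectation of the *relative efficiency*

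$$\mathscr R_T^\pi=\rho(\boldsymbol\alpha_T)/\rho^*\in[0,1].$$

The product $T\rho^*$ measures the budget against the difficulty of the configuration. Accordingly, for $s\ge3$ we define

$$\mathscr F(s)=\{\mathbf F:\ s\le T\rho^*\le2s\},\qquad \Psi(k,s)=\Big(1-\sqrt{\tfrac{\log k}{s}}\Big)_+^2 .$$

## 4. Proposed Algorithm and Main Theoretical Results

### 4.1. A Truncated Rate Function

Large values of $\phi_\pm$ correspond to small tail probabilities, which are hard to estimate. For $M>0$ let $\phi^M_\pm=\min\{\phi_\pm,M\}$, and define $\rho_M$ and $\rho^*_M$ by using $\phi_\pm^M$ in (2). Also set

$$\mathcal K_M=\{q:d(p,q)\le M\},\qquad \lambda(M)=\frac{\max_{q\in\mathcal K_M}q(1-q)}{\min_{q\in\mathcal K_M}q(1-q)} .$$

**Proposition 2 (Effect of truncation).** *We have $\rho^*/(1+k\rho^*/M)\le\rho_M^*\le\rho^*$. The function $\lambda$ is nondecreasing, $\lambda(M)\le Ce^{CM}$ for all $M$, and $\lambda(M)\le1+C\sqrt M$ for $M\le1$.*

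### 4.2. The Screen–Search–Repair Algorithm

The parameters are $M$ and a tolerance $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0$ is a sufficiently small constant. Define

$$c_0=\lceil\varepsilon^2T/k\rceil,\quad c_{i+1}=\lceil(1+\varepsilon)c_i\rceil,\quad\mathcal G=\{c_i:c_i\le T\},\quad g=|\mathcal G|,\quad w=\sqrt{\log(g/\varepsilon^2)}.$$

Since $g\le1+2\varepsilon^{-1}\log(k/\varepsilon^2)$, we have $w^2\le C\log(\varepsilon^{-1}\log k)$.

The *grid count* of a system is the largest $c_i$ not exceeding its number of observations in use. To *advance* a system is to sample it until it reaches the next $c_i$, or until the current allowance runs out. Given a leader $b$, the *score* of a system $j\ne b$ is

$$\hat H_j(n,c)=\inf_x\big\{n\,\phi_-^M(\hat F_{b,n}(x))+c\,\phi_+^M(\hat F_{j,c}(x-))\big\}.\tag{3}$$

The algorithm uses two subroutines. Ties are broken arbitrarily.

- **Fill$(n,A)$.** Until an allowance of $A$ samples is spent, advance the system $j\ne b$ with the smallest score $\hat H_j(n,c)$, where $c$ is its grid count. Return the largest value taken by the minimum score, including at the start and the end of the run.
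- **Eval$(\beta,B)$.** Set all earlier observations aside. Draw $n=\lceil\beta B\rceil$ samples from $b$ and $c_0$ from every other system. Return Fill$\big(n,\lceil(1+3\varepsilon)(1-\beta)B\rceil+k\big)$.

> **ALGORITHM 1: SSR$(\varepsilon,M)$**
>
> **Screen.** Draw $c_0$ samples from each system. Until $\lfloor\varepsilon T\rfloor$ samples have been drawn in total, advance the system with the largest index $U_j=\inf\{x:\hat F_{j,c}(x)>p+w/\sqrt c\}$, where $c$ is its grid count and $\inf\emptyset=\infty$. Let $b$ be the most sampled system.
>
> **Search.** Set $J=[\varepsilon,1-\varepsilon]$, $B=B_0=200\varepsilon T$ and $L=(1-11\varepsilon)T$. While $J$ is longer than $\varepsilon^2$ and $3B<L$:
>
> 1. Let $\beta_1<\beta_2<\beta_3$ divide $J$ into four equal parts. Compute $\ell_i=\mathrm{Eval}(\beta_i,B)$ for $i=1,2,3$, and reduce $L$ by $3B$.
> 2. If $\ell_i<(1-B_0/B)\ell_2$ for some $i\in\{1,3\}$, take one such $i$, delete the outer quarter of $J$ beyond $\beta_i$, and reset $B=B_0$. Otherwise double $B$.
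>
> After the loop, call Eval$(\beta,L)$ with $\beta$ the midpoint of $J$.
>
> **Repair.** Put all observations back in use, in the order drawn. Let $n$ be the grid count of $b$. Run Fill$(n,A)$ with $A$ the unspent budget.
>
> **Return:** $b$.

Each stage adapts a known device. Screen is an upper-confidence rule, as in Audibert et al. (2010) and Szörényi et al. (2015). Sampling the competitor with the smallest estimated rate is the rule in AQD and in Chen and Ryzhov (2023). Treating the leader's share $\beta$ as the one free parameter follows Russo (2020), and the three-point search is adapted from Agarwal et al. (2013).

The combination confines the cost of a large $k$ to one place. Search only needs the estimates to be accurate for most of the budget, so its accuracy depends on $k$ only through $\log\log k$. Repair then raises the few systems that were left behind. A union bound over all systems is needed only once, at the end.

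**Theorem 1 (Finite-budget performance of SSR).** *Let $\varepsilon\le\varepsilon_0$ and $M>0$, and suppose that*

$$T\ge\frac k{\varepsilon^2},\qquad T\rho_M^*\ge\frac{\lambda(M)^2w^2}{2p(1-p)\,\varepsilon^2}.\tag{4}$$

*Put $M'=\min\{M,k\rho^*/\varepsilon^2\}$. With probability at least $1-3\varepsilon$, SSR returns the best system and*

$$\mathscr R_T\ \ge\ \bigg(\sqrt{\frac{\rho_M^*}{\rho^*}}-\lambda(M')\sqrt{\frac{\log k}{T\rho^*}}\bigg)_+^2-C\varepsilon\log^2(1/\varepsilon).\tag{5}$$

*Hence (5) also holds for $\mathsf E(\mathscr R_T)$, with a larger $C$. The algorithm uses $O(\varepsilon^{-1}T\log T)$ operations.*

### 4.3. Minimax Efficiency

The next result shows that the $\log k$ term in (5) is unavoidable. It holds even if the best system is known and all systems are shifts of the known asymmetric Laplace density

$$f_0(x)=p(1-p)e^{-\psi(x)},\qquad\psi(x)=x\,(p-\mathbf I\{x<0\}).\tag{6}$$

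**Theorem 2 (Limit for all algorithms).** *For all $k\ge2$, $T\ge1$, $s\ge3$ and every algorithm $\pi$, some $\mathbf F\in\mathscr F(s)$ consisting of shifts of $f_0$ satisfies*

$$\mathsf E(\mathscr R_T^\pi)\le\Psi(k,s)+C\bigg(\sqrt{\frac{\log s}{s}}+\sqrt{\frac{ks}{T}}\bigg).$$

*The same holds with $f_0$ replaced by a suitable positive, infinitely differentiable density.*

Together, Theorems 1 and 2 determine the minimax value.

**Theorem 3 (Minimax relative efficiency).** *For all $k\ge2$, $T\ge1$ and $s\ge3$,*

$$\Big|\sup_\pi\inf_{\mathbf F\in\mathscr F(s)}\mathsf E(\mathscr R_T^\pi)-\Psi(k,s)\Big|\le C\bigg(\frac{\log^{5/2}s}{\sqrt s}+\Big(\frac{ks}{T}\Big)^{1/5}\bigg).\tag{7}$$

*Whenever the lower bound in (7) is positive, SSR attains it with $M=1$ and $\varepsilon=\max\{C_1\sqrt{\log s/s},\,(ks/T)^{1/4}\}$.*

**Remark 1 (The regime of Theorem 3).** On $\mathscr F(s)$, the ratio $ks/T$ is within a factor of two of $k\rho^*$. For shifts of a smooth positive density with gaps of order $\delta$, it is of order $\delta^2$. Thus $ks/T\to0$ is a small-gap condition, similar to the one behind QD, that makes no reference to densities.

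## 5. A Horizon-free Variant for Fast Implementation

The algorithms of Shin et al. do not use $T$. To obtain an algorithm of that kind, divide time into blocks of lengths $k,2k,3k,\dots$. In block $i$, run SSR on new samples with $\varepsilon=1/\log i$ and $M=\log\log i$. In the finitely many blocks where these parameters are inadmissible or $i<\varepsilon^{-2}$, sample all systems equally. We call this algorithm Block-SSR.

**Corollary 1 (Fixed configurations).** *Fix $\mathbf F$ with $0<\rho^*<\infty$.*

*(a) Block-SSR samples every system infinitely often and satisfies $\mathsf E(\mathscr R_t)\to1$. Its first $t$ samples take $O(t\log^2t)$ operations.*

*(b) Suppose also that $F_1(\xi_j)>0$ and $F_j(\xi_1-)<1$ for all $j\ne1$. Then SSR with $\varepsilon=T^{-1/2}\log T$ and $M=\sqrt{\log\log T}$ satisfies $1-\mathsf E(\mathscr R_T)=O(T^{-1/2}\log^3T)$.*

### 5.1. Discussion

**Comparison to QD.** The limiting efficiency of QD can be arbitrarily small, even for smooth densities. Let $k=2$, $F_2=N(0,1)$ and $F_1=(1-\eta)N(1,1)+\eta N(\mu,\eta^4)$, with $\mu$ chosen so that the two components have the same $p$th quantile. The limiting QD share of system 1 is $\alpha_1=f_2(\xi_2)/(f_1(\xi_1)+f_2(\xi_2))$, where $f_j$ is the density of $F_j$. This share is $O(\eta)$, so the rate of the QD allocation is at most $\alpha_1\phi_-(F_1(\xi_2))=O(\eta)$. Meanwhile $\rho^*$ has a positive limit as $\eta\to0$. Block-SSR has limiting efficiency one for every $\eta$.

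**Scalability.** For fixed $\varepsilon$, SSR uses $O(\log T)$ operations per sample, whatever the value of $k$. It accesses the observations only by comparing them.

**Generality.** Theorem 1 also covers many systems with gaps that do not shrink. Suppose that $k\rho^*$ stays bounded and $T\rho^*/\log k\to\infty$. Then (4) eventually holds for any fixed $\varepsilon$ and $M$. Taking $M$ large and $\varepsilon$ small brings the limiting efficiency as close to one as desired.

## 6. Concluding Remarks

For close systems, the price of learning the optimal allocation depends on the single ratio $T\rho^*/\log k$, through formula (1). In the worst case, knowing the shape of the distributions and the identity of the best system does not lower this price.

Several questions remain. We have not determined the minimax value when $k\rho^*$ is of order one and $T\rho^*$ is of order $\log k$. We have not shown that a horizon-free algorithm attains (1). Finally, the constants in SSR were chosen to simplify the proofs, and we have not tested the algorithm numerically.

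## References

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23:213–240.

Agrawal S, Koolen WM, Juneja S (2021) Optimal best-arm identification methods for tail-risk measures. arXiv:2008.07606.

Audibert JY, Bubeck S, Munos R (2010) Best arm identification in multi-armed bandits. *Proc. COLT*, 41–53.

Chen Y (2023) Data-driven optimal allocation for ranking and selection under unknown sampling distributions. *Proc. Winter Simulation Conf.* See also *INFORMS J. Comput.*, doi:10.1287/ijoc.2024.0895.

Chen Y, Ryzhov IO (2023) Balancing optimal large deviations in sequential selection. *Management Sci.* 69:3457–3473.

Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. *Proc. COLT*. arXiv:2303.09468.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*, 577–585.

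Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

Hong LJ, Jiang G, Zhong Y (2022) Solving large-scale fixed-budget ranking and selection problems. *INFORMS J. Comput.* 34:2930–2949.

Howard SR, Ramdas A (2022) Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli* 28:1704–1728.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18:1269–1283.

Pasupathy R, Szechtman R, Yücesan E (2010) Selecting small quantiles. *Proc. Winter Simulation Conf.*, 2762–2770.

Peng Y, Chen CH, Fu MC, Hu JQ, Ryzhov IO (2021) Efficient sampling allocation procedures for optimal quantile selection. *INFORMS J. Comput.* 33:230–245.

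Russo D (2020) Simple Bayesian algorithms for best-arm identification. *Oper. Res.* 68:1625–1647.

Shin D, Broadie M, Zeevi A (2022) Practical nonparametric sampling strategies for quantile-based ordinal optimization. *INFORMS J. Comput.* 34:752–768. Result numbers refer to the manuscript version.

Szörényi B, Busa-Fekete R, Weng P, Hüllermeier E (2015) Qualitative multi-armed bandits: A quantile-based approach. *Proc. ICML*, 1660–1668.

Wu D, Zhou E (2018) Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

Zhang M, Ong CS (2021) Quantile bandits for best arms identification. arXiv:2010.11568.

## Appendix A: Proofs

The main results are proved in §A.1 and the auxiliary lemmas in §A.2. We use three standard inequalities.

- *DKW* (Massart 1990). For any distribution, $\mathsf P(\sqrt c\,\|\hat F_{j,c}-F_j\|_\infty>y)\le2e^{-2y^2}$. The supremum norm also controls left limits.
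- *Chernoff.* Let $\hat q$ be the mean of $c$ independent Bernoulli$(q)$ variables. Then $\mathsf P(\hat q\ge a)\le e^{-c\,d(a,q)}$ for $a\ge q$, and likewise for the lower tail. Hence $\mathsf P(c\,d(\hat q,q)>u)\le2e^{-u}$.
- *Hoeffding's maximal inequality* (Hoeffding 1963). Consider $n$ independent centered variables, each confined to an interval of length $h$. The probability that some partial sum is below $-y$ is at most $e^{-2y^2/(nh^2)}$.

### A.1. Proofs for Main Results

**Proof of Proposition 1.** Generate the observations by applying quantile functions to uniform variables. Let $W_j$ be the $\lceil pN_{jt}\rceil$th smallest of the $N_{jt}$ uniforms of system $j$. Then $F_j(\hat\xi_{jt}-)\le W_j\le F_j(\hat\xi_{jt})$.

By Chernoff's inequality, the independent variables $N_{1t}\phi_-(W_1)$ and $N_{jt}\phi_+(W_j)$ are stochastically dominated by unit exponentials. If $\hat\xi_{1t}\le\hat\xi_{jt}$, taking $x=\hat\xi_{1t}$ in (2) shows that their sum is at least $\rho(\boldsymbol N_t)$. Therefore

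$$\mathsf P(\mathrm{FS}_t)\le(k-1)\big(1+\rho(\boldsymbol N_t)\big)e^{-\rho(\boldsymbol N_t)},$$

where the bound is read as zero if the rate is infinite. Monotonicity and homogeneity give $\rho(\boldsymbol N_t)/t\to\rho(\boldsymbol\alpha)$.

Conversely, for any $j\neq1$ and $x$, the independent events $\{\hat F_{1,N_{1t}}(x)\ge p\}$ and $\{\hat F_{j,N_{jt}}(x-)<p\}$ together imply $\mathrm{FS}_t$. By Cramér's theorem for Bernoulli variables, their exponents are the two terms in (2). ∎

**Proof of Proposition 2.** Let $0<r<\rho^*$, choose $\boldsymbol\alpha\in\Delta$ with $\rho(\boldsymbol\alpha)\ge r$, and put $y_j=\alpha_j+r/M$. Fix $j$ and $x$ in (2). If one of the two divergences exceeds $M$, its truncated term is at least $r$. Otherwise truncation changes nothing. Thus $\rho_M(\boldsymbol y)\ge r$, and so $\rho_M^*\ge r/(1+kr/M)$. Let $r\uparrow\rho^*$. The inequality $\rho_M^*\le\rho^*$ is immediate.

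The sets $\mathcal K_M$ are compact subintervals of $(0,1)$ that increase with $M$, so $\lambda$ is nondecreasing. Pinsker's inequality gives $|q-p|\le\sqrt{M/2}$ on $\mathcal K_M$, which yields the bound for $M\le1$. The general bound follows from $d(p,q)\ge\min\{p,1-p\}\log\frac1{q(1-q)}-\log2$. ∎

The proof of Theorem 1 uses four lemmas. Assume (4) and write

$$r=\rho_M^*,\qquad S=Tr,\qquad z=\frac{\lambda(M)\,w}{\sqrt{2p(1-p)}},\qquad V(\beta)=\max\{\rho_M(\boldsymbol\alpha):\boldsymbol\alpha\in\Delta,\ \alpha_1=\beta\}.$$

Then $z\le\varepsilon\sqrt S$, $k\le\varepsilon^2T$ and $kc_0\le2\varepsilon^2T$. The function $V$ is concave and nonnegative on $[0,1]$, with maximum $r$.

Let $H_j(n,y)$ be (3) with $b=1$ and with the true distributions in place of the empirical ones. It is continuous, nondecreasing and homogeneous, and $\rho_M(\boldsymbol y)=\min_{j\ne1}H_j(y_1,y_j)$.

For a given family of streams, define

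$$D_j=\max_{c\in\mathcal G}\sqrt c\,\|\hat F_{j,c}-F_j\|_\infty,\qquad\kappa_j=\max\{1,D_j^2/w^2\},$$

and call $j$ *regular* if $D_j\le w$. DKW gives $\mathsf P(D_j>y)\le2ge^{-2y^2}$. Evaluating and integrating this bound, we obtain

$$\mathsf P(j\text{ is irregular})\le2\varepsilon^4/g,\qquad\mathsf E(\kappa_j-1)\le\varepsilon^4/g.\tag{A.1}$$

In Screen and Repair, these variables refer to the entire streams. In a call to Eval, they refer to the parts not yet drawn, which are independent i.i.d. streams given the past.

**Lemma A.1.** *For $\phi\in\{\phi_-^M,\phi_+^M\}$ and $q,q'\in[0,1]$,*

$$\big|\sqrt{\phi(q')}-\sqrt{\phi(q)}\big|\le\lambda(M)\min\Big\{\frac{|q'-q|}{\sqrt{2p(1-p)}},\ \sqrt{d(q',q)}\Big\}.$$

**Lemma A.2 (Fill).** *Suppose that $b=1$ and $\sqrt n\,\|\hat F_{1,n}-F_1\|_\infty\le w$. Let Fill$(n,A)$ start from counts $N_j\ge c_0$, end with counts $N_j'$, and return $\hat\ell$.*

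*(a) Every regular $j\ne1$ satisfies $\sqrt{H_j(n,N_j')}\ge\sqrt{\hat\ell}-2z$.*

*(b) If $H_j(n,y_j)\ge\ell$ for all $j\ne1$ and $A\ge\sum_{j\ne1}\big((1+\varepsilon)\kappa_jy_j+1-N_j\big)_+$, then $\sqrt{\hat\ell}\ge\sqrt\ell-2z$.*

**Lemma A.3 (Screen).** $\mathsf P(b\ne1)\le3\varepsilon^4$.

**Lemma A.4 (Eval).** *Let $\beta\in[\varepsilon,1-\varepsilon]$ and $0<B\le T$. The call Eval$(\beta,B)$ draws at most $(1+3\varepsilon)B+4\varepsilon^2T$ samples. Let $\boldsymbol N$ be its vector of counts and $\hat\ell$ its output. If $b=1$, then with conditional probability at least $1-10\varepsilon^3$ given the past:*

*(a) $|\hat\ell-BV(\beta)|\le20\varepsilon S$;*

*(b) some $\boldsymbol a\ge0$ with $a_1=0$ and $\sum_ja_j\le\varepsilon B$ satisfies $\rho_M(\boldsymbol N+\boldsymbol a)\ge BV(\beta)-8\varepsilon S$.*

**Proof of Theorem 1.** We proceed in five steps.

*Step 1: the budget.* Each deletion multiplies the length of $J$ by $3/4$, so there are $O(\log(1/\varepsilon))$ deletions. Between deletions, $B$ doubles $O(\log(1/\varepsilon))$ times. Hence the number of calls to Eval is always at most $Q=C\log^2(1/\varepsilon)$.

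The second arguments of these calls sum to $(1-11\varepsilon)T$. By Lemma A.4, Search draws at most $(1-8\varepsilon)T+4\varepsilon^2TQ\le(1-7\varepsilon)T$ samples. At least $6\varepsilon T$ samples are therefore left for Repair.

From now on, assume that $b=1$ and that conclusions (a) and (b) of Lemma A.4 hold in every call. This fails with probability at most $3\varepsilon^4+10\varepsilon^3Q$.

*Step 2: Search wastes little.* Let $V^\circ$ be the maximum of $V$ on $[\varepsilon,1-\varepsilon]$. Concavity and nonnegativity give

$$V(\beta)\ge V(\beta')\min\Big\{\frac\beta{\beta'},\frac{1-\beta}{1-\beta'}\Big\},\qquad\beta\in(0,1),\ \beta'\in[0,1].\tag{A.2}$$

In particular, $V^\circ\ge(1-\varepsilon)r$. We claim that whenever the loop condition is checked, $J$ contains a point where $V=V^\circ$, and its three division points satisfy

$$B\,(V^\circ-V(\beta_i))\le8B_0r.\tag{A.3}$$

The first property holds initially, and (A.3) is trivial whenever $B=B_0$.

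Consider one round. Concavity and nonnegativity give $V(\beta_2)\ge V^\circ/2$. Each evaluation error is at most $20\varepsilon S=B_0r/10$, so $0.39Br\le\ell_2\le1.1Br$.

If a quarter is deleted, then $\ell_2-\ell_i>0.39B_0r$, which exceeds twice the evaluation error. Hence $V(\beta_i)<V(\beta_2)$, and by concavity the deleted quarter contains no maximizer.

If nothing is deleted, then $V(\beta_2)-V(\beta_i)\le\gamma:=1.3B_0r/B$ for $i=1,3$. Extending the two chords through $\beta_2$ shows that $V\le V(\beta_2)+2\gamma$ on $J$. All three values are therefore within $3\gamma$ of $V^\circ$, and (A.3) holds after $B$ is doubled. This proves the claim.

In the last call, either $L\le3B$ and (A.3) applies, or $J$ has length at most $\varepsilon^2$ and (A.2) gives $V(\beta)\ge(1-\varepsilon)V^\circ$. So every call Eval$(\beta,B')$ satisfies $B'(V^\circ-V(\beta))\le24B_0r\le C\varepsilon S$.

Let $\boldsymbol N$ now denote the total counts when Search ends. Summing Lemma A.4(b) over the calls and using superadditivity, we find $\boldsymbol a\ge0$ such that

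$$a_1=0,\qquad\sum_ja_j\le\varepsilon T,\qquad\rho_M(\boldsymbol N+\boldsymbol a)\ge\big(1-C\varepsilon\log^2(1/\varepsilon)\big)S.\tag{A.4}$$

*Step 3: Repair raises every score.* Every call has $\beta\ge\varepsilon$, so $N_1\ge\varepsilon T/2\ge1/\varepsilon$. The leader's grid count therefore satisfies $n\ge(N_1-1)/(1+\varepsilon)\ge(1-2\varepsilon)N_1$. By (A.4) and homogeneity,

$$H_j(n,N_j+a_j)\ge\ell:=\big(1-C_2\varepsilon\log^2(1/\varepsilon)\big)S>0\qquad\text{for all }j\ne1.$$

For $n'\in\mathcal G$, define the deterministic numbers $y_j(n')=\inf\{y\ge0:H_j(n',y)\ge\ell\}$. At the realized $n$ we have $y_j(n)\le N_j+a_j$. Hence $\sum_{j\ne1}y_j(n)\le2T$ and $\sum_{j\ne1}(y_j(n)-N_j)_+\le\varepsilon T$.

Apply (A.1), Markov's inequality and a union bound over $\mathcal G$. With probability at least $1-4\varepsilon^3$, system 1 is regular and

$$\sum_{j\ne1}(\kappa_j-1)\,y_j(n')\le\varepsilon T\quad\text{for every }n'\in\mathcal G\text{ with }\sum_{j\ne1}y_j(n')\le2T.$$

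Write $(1+\varepsilon)\kappa y+1-N=(y-N)+\varepsilon y+(1+\varepsilon)(\kappa-1)y+1$. On the event above, this gives

$$\sum_{j\ne1}\big((1+\varepsilon)\kappa_jy_j(n)+1-N_j\big)_+\le\varepsilon T+2\varepsilon T+2\varepsilon T+k\le6\varepsilon T.$$

By Step 1 and Lemma A.2(b), each $j\ne1$ has some $c\in\mathcal G$ with $c\le N_{jT}$ and

$$\sqrt{\hat H_j(n,c)}\ge\sqrt\ell-2z.\tag{A.5}$$

*Step 4: from scores to rates.* Let $\hat H_j'$ and $H_j'$ be defined with $M'$ in place of $M$. If $M'<M$, then $c_0M'\ge T\rho^*\ge\ell$, so any term changed by the lower truncation is still at least $\ell$. Thus $\hat H'_j(n,c)\ge\min\{\hat H_j(n,c),\ell\}$, and (A.5) holds for $\hat H_j'$ as well.

For each $j\neq 1$ and $(n',c)\in\mathcal G^2$, fix a deterministic point $x$ at which the square root of the objective defining $H_j'(n',c)$ is within $z$ of its infimum. By Chernoff's inequality, with probability at least $1-2\varepsilon$, all these triples satisfy

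$$c\;d\big(\hat F_{j,c}(x-),F_j(x-)\big)\le\log(kg^2/\varepsilon)\le\log k+2w^2 .$$

Evaluate the empirical objective at this $x$. Apply Lemma A.1 at level $M'$, using its first bound for system 1 and its second for system $j$. The triangle inequality in $\mathbb R^2$ gives

$$\sqrt{\hat H_j'(n,c)}\le\sqrt{H_j'(n,c)}+2z+\lambda(M')\big(\sqrt{\log k}+\sqrt2\,w\big).$$

Here $\sqrt2\,\lambda(M')w\le z$. Combining this with (A.5), and using monotonicity and $\rho\ge\rho_{M'}$, we obtain

$$\sqrt{\rho(\boldsymbol N_T)}\ge\sqrt\ell-5z-\lambda(M')\sqrt{\log k}.$$

Divide by $\sqrt{T\rho^*}$ and use $z\le\varepsilon\sqrt S$. Since $(a-\eta)_+^2\ge a_+^2-2\eta$ for $a\le1$ and $\eta\ge0$, (5) follows. The failure probabilities sum to at most $3\varepsilon$.

*Step 5: computation.* The first term in (3) is nonincreasing in $x$. The second is a left-continuous step function that jumps only at observations of $j$. So the infimum is attained at one of these $c$ observations or as $x\to\infty$. Once the leader's sample is sorted, a score costs $O(c\log T)$ operations, and so does an index $U_j$.

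In one run of Screen or Fill, a system that ends with $N$ observations is evaluated at grid counts summing to at most $2N/\varepsilon$. Each observation enters at most two runs. A heap selects the next system in $O(\log k)$ operations. The total is $O(\varepsilon^{-1}T\log T)$. ∎

**Proof of Theorem 2.** Let $F_0$ be the distribution function of (6), and put $\nu=p(1-p)/2$ and $K=k-1$. We have $F_0(y)=p+2\nu y+O(y^2)$, so

$$d(p,F_0(y))=\nu y^2(1+O(|y|)),\qquad|y|\le1.\tag{A.6}$$

We use configurations $F_1=F_0$ and $F_j(x)=F_0(x+\delta_j)$ with $\delta_j>0$. When all $\delta_j$ are equal, $\rho^*$ is continuous in the common gap and ranges over $(0,\infty)$. So $\mathscr F(s)$ contains such a configuration. Set

$$\chi=\sqrt{\frac{\log s}s}+\sqrt{\frac{ks}T},\qquad\theta=\sqrt{\Psi(k,s)}+C_4\chi,\qquad\nu\delta^2=(1+C_3\chi)\frac{Ks}T .$$

The constant $C_3$ is chosen first, and $C_4$ is then taken sufficiently large.

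If $\theta\ge1$, then $\Psi(k,s)\ge1-2C_4\chi$ and there is nothing to prove. Otherwise,

$$\chi<1/C_4,\qquad\theta\ge\chi\ge s^{-1/2},\qquad0<1-\theta\le\sqrt{\log k/s}-C_4\chi.\tag{A.7}$$

In particular, $\log k>C_4^2\log s$, so $K\ge s^2$. We may also assume that $C_3\chi\le1/2$, which gives $\delta\le\chi\sqrt{2/\nu}\le1$.

*Step 1: a prior.* Independently for each $j\ne1$, declare $j$ *hard* with probability $s^{-2}$. Put $\delta_j=\theta\delta$ for hard systems and $\delta_j=\delta$ for the others. Let $E$ be the event that at most $\chi K/s$ systems are hard. Markov's inequality gives $\mathsf P(E^c)\le1/(s\chi)\le\chi$.

On $E$ we have $\sum_{j\neq1}\delta_j^{-2}\le(1+\chi)K\delta^{-2}$, because $\theta^{-2}\le s$. Consider the allocation with $\alpha_1=\chi$ and $\alpha_j=(1-\chi)\delta_j^{-2}/\sum_{i\ne1}\delta_i^{-2}$. It satisfies $\alpha_j\le s/K\le\chi^2$ for $j\neq1$. Using (A.6) and minimizing a quadratic in $x$, we get

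$$T\rho^*\ge(1-C\chi)\,T\min_{j\ne1}\frac{\nu\delta_j^2\alpha_j}{1+\alpha_j/\alpha_1}\ge(1-C\chi)(1+C_3\chi)s.$$

Every allocation gives some $j\ne1$ a share of at most $1/K$. Taking $x=0$ in (2) therefore gives $T\rho^*\le(1+C\chi)(1+C_3\chi)s$. The constant $C$ in these two bounds does not depend on $C_3$ or $C_4$. With $C_3=2C$, we obtain $s<T\rho^*<2s$ on $E$.

*Step 2: likelihood ratios.* Let $\Lambda_j(n)$ be the log-likelihood ratio of "hard" to "not hard" from the first $n$ observations of system $j$. Put $h=(1-\theta)\delta$.

If $j$ is not hard, the increments of $\Lambda_j$ are distributed as $\psi(Y)-\psi(Y-h)$ with $Y\sim F_0$. They lie in an interval of length $h$. Since $f_0\le2\nu$, their mean is $-\int_0^h(F_0(y)-p)\,dy\ge-\nu h^2$. Define

$$\bar n=(1+\chi)T/K,\qquad\mu=\nu h^2\bar n,\qquad u=\mu+\sqrt{\mu\log s/\nu}.$$

Call $j$ *atypical* if $\Lambda_j(n)<-u$ for some $n\le\bar n$. By Hoeffding's maximal inequality, a system that is not hard is atypical with probability at most $s^{-2}$. Under the prior, each system is thus atypical with probability at most $2s^{-2}$. By (A.7),

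$$\sqrt\mu\le(1-\theta)\sqrt s+(1+C_3)\chi\sqrt s\le\sqrt{\log k}-(C_4-1-C_3)\sqrt{\log s}.$$

Also $u+3\log s\le(\sqrt\mu+C\sqrt{\log s})^2$. For large $C_4$, it follows that $e^{-u}\ge s^3/k$.

*Step 3: some hard system is undersampled.* The counts sum to $T$, so at least $K\chi/2$ systems $j\ne1$ have $N_{jT}\le\bar n$. By Markov's inequality, at most $K\chi/4$ systems are atypical, except with probability $8/(s^2\chi)\le8\chi$. Hence, with probability at least $1-8\chi$, the set

$$\mathcal J=\{j\ne1:\ N_{jT}\le\bar n,\ \Lambda_j(N_{jT})\ge-u\}$$

has at least $K\chi/4$ elements. This set is determined by the observed history.

The likelihood of the history is a product of the densities of the observations and of terms that depend only on the algorithm. Given the history, the labels are therefore independent. The posterior odds that $j$ is hard equal $e^{\Lambda_j(N_{jT})}/(s^2-1)$, which is at least $s/k$ for $j\in\mathcal J$.

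When $|\mathcal J|\ge K\chi/4$, the posterior probability that $\mathcal J$ contains no hard system is at most

$$(1+s/k)^{-|\mathcal J|}\le\frac k{s|\mathcal J|}\le\frac8{s\chi}\le8\chi .$$

So, with probability at least $1-16\chi$, some hard system receives at most $\bar n$ samples.

*Step 4: conclusion.* If this happens and $E$ holds, then taking $x=0$ in (2) gives

$$\mathscr R_T\le\bar n\,d(p,F_0(\theta\delta))/s\le(1+C\chi)\theta^2.$$

It follows that $\mathsf E(\mathscr R_T\mid E)\le\theta^2+C\chi\le\Psi(k,s)+C\chi$. At least one configuration in $E$ satisfies the same bound.

For the last assertion, convolve $f_0$ with a centered normal density whose variance tends to zero. Only finitely many configurations are involved, and we may take all of them to satisfy $s<T\rho^*<2s$ strictly. The law of the history converges in total variation, uniformly over algorithms, and $\rho$ converges uniformly on $\Delta$. A small enough variance thus preserves membership in $\mathscr F(s)$ and changes $\mathsf E(\mathscr R_T)$ by at most $\chi$. ∎

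**Proof of Theorem 3.** We may assume that the expression in parentheses in (7) is below a small constant, since otherwise (7) is trivial for large $C$. Theorem 2 then gives the upper bound.

For the lower bound, we may also assume that $\log k<s$, since otherwise $\Psi(k,s)=0$. Take $M=1$ and $\varepsilon$ as stated, with $C_1\ge1$. Then $s^{-1/2}\le\varepsilon\le\varepsilon_0$, and so $w^2\le C\log s$.

Every $\mathbf F\in\mathscr F(s)$ has $k\rho^*\le2ks/T\le2\varepsilon^4$. By Proposition 2,

$$\rho_1^*/\rho^*\ge1-2\varepsilon^4,\qquad\lambda(M')\le\lambda(2\varepsilon^2)\le1+C\varepsilon.$$

Moreover, $k/T\le\varepsilon^4$ and $\varepsilon^2T\rho_1^*\ge\frac12C_1^2\log s$. So (4) holds when $C_1$ is large. Since $T\rho^*\ge s>\log k$, Theorem 1 gives $\mathsf E(\mathscr R_T)\ge\Psi(k,s)-C\varepsilon\log^2(1/\varepsilon)$. The last term is bounded by the right side of (7). ∎

**Proof of Corollary 1.** (a) In block $i$, Proposition 2 shows that $\rho_M^*\to\rho^*$ and that $\lambda(M)w/\varepsilon$ is at most polylogarithmic in $i$. The block length is $ik$. Hence (4) holds for large $i$, and the right side of (5) tends to one.

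By superadditivity, $\rho(\boldsymbol N_t)$ is at least the sum of the rates of the count vectors of the completed blocks. The unfinished block has length $o(t)$. Taking expectations gives $\mathsf E(\mathscr R_t)\to1$. Every block samples every system, and the operation count follows from Step 5 of the proof of Theorem 1.

(b) The divergences in (2) are bounded on $[\xi_j,\xi_1]$, so $\rho_M=\rho$ for large $M$. We have $\lambda(M)^2=o(\log T)$ and $w^2=O(\log T)$, whereas $\varepsilon^2T=\log^2T$. Thus (4) holds for large $T$, and (5) gives the stated rate. ∎

### A.2. Proofs for Auxiliary Lemmas

**Proof of Lemma A.1.** Let $\bar v$ and $\underline v$ be the maximum and minimum of $q(1-q)$ on $\mathcal K_M$. Since $\partial_qd(a,q)=(q-a)/(q(1-q))$,

$$d(a,q)\ge(q-a)^2/(2\bar v)\qquad\text{for }a,q\in\mathcal K_M.\tag{A.8}$$

Hence $|\partial_q\sqrt{d(p,q)}|\le\sqrt{2\bar v}/(2\underline v)=\lambda(M)/\sqrt{2\bar v}$ on $\mathcal K_M\setminus\{p\}$.

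Let $\Pi$ be the projection onto $\mathcal K_M$. Then $\phi=\phi\circ\Pi$, so the left side of the lemma is at most $\lambda(M)|\Pi q'-\Pi q|/\sqrt{2\bar v}$. The first bound follows because $\bar v\ge p(1-p)$.

If $\Pi q'\ne\Pi q$, both projections lie between $q'$ and $q$, in the same order. Thus $d(\Pi q',\Pi q)\le d(q',q)$, and (A.8) gives the second bound. ∎

**Proof of Lemma A.2.** Let $c\in\mathcal G$ and $y\ge0$ satisfy $c\ge\kappa_jy$. By Lemma A.1, for every $x$, each coordinate of

$$\Big(\sqrt{n\,\phi_-^M(\hat F_{1,n}(x))},\ \sqrt{y\,\phi_+^M(\hat F_{j,c}(x-))}\Big)$$

is within $z$ of its value under the true distributions. For the second coordinate, the error is at most $z(D_j/w)\sqrt{y/c}\le z$. The Euclidean norms of the two vectors therefore differ by at most $2z$.

(a) When the minimum score equals $\hat\ell$, system $j$ has a grid count $c\le N_j'$ with $\hat H_j(n,c)\ge\hat\ell$. If $j$ is regular, then $\kappa_j=1$. Take $y=c$ above and use the monotonicity of $H_j$.

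(b) Taking $y=y_j$ shows that $\sqrt{\hat H_j(n,c)}\ge\sqrt\ell-2z$ whenever $c\ge\kappa_jy_j$. So, while the square root of the minimum score is below $\sqrt\ell-2z$, the selected system has grid count $c<\kappa_jy_j$. Its next grid point is at most $(1+\varepsilon)\kappa_jy_j+1$.

The allowance covers all such advances. It cannot run out while one of them is pending, so the minimum score reaches the stated level. ∎

**Proof of Lemma A.3.** Put $h_j=F_j(\xi_1-)-p$ for $j\neq1$, and let $\boldsymbol\alpha$ maximize $\rho_M$ on $\Delta$. Taking $x=\xi_1$ gives $\alpha_j\phi_+^M(p+h_j)\ge r$. So $h_j>0$, and Lemma A.1 gives $\alpha_j(z/w)^2h_j^2\ge r$. Summing over $j$,

$$\sum_{j\ne1}w^2/h_j^2\le z^2/r\le\varepsilon^2T.$$

By (A.1) and Markov's inequality, with probability at least $1-3\varepsilon^4$, system 1 is regular and $\sum_{j\ne1}\kappa_jw^2/h_j^2\le2\varepsilon^2T$.

On this event, $U_1\ge\xi_1$ at all times. A system $j\ne1$ is advanced from grid count $c$ only if $U_j\ge\xi_1$. This forces $\hat F_{j,c}(\xi_1-)\le p+w/\sqrt c$, and hence $c\le(w+D_j)^2/h_j^2\le4\kappa_jw^2/h_j^2$.

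The systems $j\ne1$ therefore receive at most $kc_0+8(1+\varepsilon)\varepsilon^2T+k\le19\varepsilon^2T$ samples in total. This is less than $\lfloor\varepsilon T\rfloor/2$, so $b=1$. ∎

**Proof of Lemma A.4.** Put $m=(1-\beta)B$ and $\bar m=(1+3\varepsilon)m+3\varepsilon^2T$. The systems other than $b$ receive at most $\bar m$ samples in total, and $n\le\beta B+1$. This gives the bound on the number of samples.

Now let $b=1$ and condition on the past. Choose $m_j\ge0$ with $\sum_{j\ne1}m_j=m$ and $H_j(\beta B,m_j)\ge BV(\beta)$ for all $j\ne1$. Define

$$\ell^+=BV(\beta)+10\varepsilon S\le 2S,\qquad y_j=\inf\{y\ge0:H_j(n,y)\ge\ell^+\}\in[0,\infty].$$

Both $n/(\beta B)$ and $(1+\varepsilon)\bar m/m$ are at most $1+9\varepsilon T/B$. Consider any nonnegative vector whose first coordinate is $n$ and whose other coordinates sum to at most $(1+\varepsilon)\bar m$. By homogeneity, its value under $\rho_M$ is at most $BV(\beta)+9\varepsilon S<\ell^+$. It follows that $\sum_{j\ne1}y_j>(1+\varepsilon)\bar m$. Fix numbers $0\le y_j'\le y_j$ that sum to $(1+\varepsilon)\bar m$.

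By DKW, (A.1) and Markov's inequality, the following hold together with probability at least $1-10\varepsilon^3$, where all sums are over $j\ne1$:

$$\sqrt n\,\|\hat F_{1,n}-F_1\|_\infty\le w,\qquad\sum_j\kappa_jm_j\le(1+\varepsilon)m,\qquad\sum_{j\text{ irregular}}m_j\le\varepsilon m,\qquad\sum_{j\text{ irregular}}y_j'<\varepsilon\bar m.$$

(a) The allowance of Fill is at least $(1+\varepsilon)^2m+k$. Lemma A.2(b) therefore gives $\sqrt{\hat\ell}\ge\sqrt{BV(\beta)}-2z$, and hence $\hat\ell\ge BV(\beta)-4\varepsilon S$.

Suppose that $\sqrt{\hat\ell}\ge\sqrt{\ell^+}+2z$. By Lemma A.2(a), every regular $j\ne1$ has $N_j\ge y_j\ge y_j'$. These systems would then receive more than $\bar m$ samples, which is impossible. Thus $\hat\ell<(\sqrt{\ell^+}+2z)^2\le BV(\beta)+20\varepsilon S$.

(b) Set $a_j=m_j$ for irregular $j\ne1$, and $a_j=0$ otherwise. Then $\sum_ja_j\le\varepsilon B$. Irregular systems satisfy $H_j(n,N_j+a_j)\ge BV(\beta)$. For regular systems, Lemma A.2(a) gives $\sqrt{H_j(n,N_j)}\ge\sqrt{BV(\beta)}-4z$, and so $H_j(n,N_j)\ge BV(\beta)-8\varepsilon S$. ∎
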